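# The VS-Loss and the Cost-Sensitive SVM: A Proof by Bernoulli's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector-scaling (VS) loss adjusts cross-entropy for imbalanced data through weights, additive offsets and multiplicative factors. The main theorem of Kini, Paraskevas, Oymak and Thrampoulidis says that, on separable data, its norm-constrained minimizers converge in direction to a cost-sensitive support-vector machine (CS-SVM) determined by the multiplicative factors alone. We give a direct proof from the compound-interest inequality $1+x\le(1+x/N)^N\le e^x$. The proof is one chain of three inequalities followed by a projection. It needs no tail asymptotics, subsequences, contradiction or duality. It also gives an explicit rate and covers the group-sensitive and multiclass versions. Finally, by a separate argument, we give a short proof of the same authors' error formula for Gaussian mixtures.

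## 1 Introduction

### 1.1 Motivation and contributions

When a model can fit its training set perfectly, giving a minority class more weight in the loss need not move the decision boundary. Kini et al. [KPOT21] identified an adjustment that does. Their Theorem 1 shows that the weights and additive offsets of the VS-loss are forgotten as the classifier's norm grows, while the multiplicative factors fix the ratio of the class margins.

Their proof first uses the gradient to place the minimizer on the boundary of the ball. It then supposes that convergence fails, extracts a violated margin constraint, and compares two tail estimates at large radii. *Can the conclusion be read directly from the optimality of the minimizer?* We show that it can.

- **A direct proof of the main theorem.** After one rescaling, the logistic loss lies between a linear function and an exponential on the whole real line. Optimality then becomes a *linear* inequality for each margin, and the theorem follows. The proof, in Section 3.2, relies on no result from the literature.
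- **A rate and extensions.** The same lines bound the angle to the CS-SVM explicitly. They also prove the per-example and multiclass versions, Theorems 3 and 4 of [KPOT21].
- **Generalization.** We also reprove the other theorem in the main text of [KPOT21], their error formula. This part is independent of the rest. Like the original, it uses Gordon's comparison inequality.

### 1.2 Connections to related literature

**Regularization paths.** The closest antecedent is due to Rosset, Zhu and Hastie [RZH03], who showed that limit points of normalized regularized solutions maximize the margin. Versions for homogeneous networks and exponentially tailed losses appear in [WLLM19] and [JDST20]. These results allow models or losses that we do not treat. We keep their starting point, also used in [KPOT21]: compare the minimizer with a multiple of the SVM solution.

**Smoothed margins.** For the exponential loss, the log-sum-exp inequality determines the smallest margin up to an additive constant. Ji and Telgarsky [JT18, JT21] use bounds of this type for gradient descent. They pass from margins to directions through a dual optimum and the Fenchel–Young inequality, and they treat the logistic loss once the risk is below a threshold. Our margin bound is a logistic counterpart of the log-sum-exp bound that needs no threshold. The projection inequality we use is classical, and [JT21] apply it to the dual problem. What we contribute is the way these elementary facts are combined.

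**Sharp asymptotics.** The error of max-margin classifiers in the proportional regime is computed in [DKT19, MRSY19], and under imbalance in [KPOT21, LZZ25]. Our argument combines three existing ideas: splitting off the signal coordinates [CS20], applying Gordon's inequality to both sides of a perceptron feasibility problem [Sto13], and locating minimizers of random convex functions from pointwise limits [AG82, HP93].

## 2 Problem setup

**Data.** We are given examples $(x_i,y_i)$, $i\in[n]$, with $y_i\in\{\pm1\}$, and a feature map $h$ into $\mathbb R^p$. The data are *separable* if some $w$ satisfies $y_i\langle w,h(x_i)\rangle\ge1$ for all $i$. Vector norms are Euclidean.

### 2.1 Algorithms

**VS-loss.** For $\omega_\pm,\Delta_\pm>0$ and $\iota_\pm\in\mathbb R$, write $\omega_i=\omega_{y_i}$, $\iota_i=\iota_{y_i}$ and $z_i=\Delta_{y_i}y_ih(x_i)$. The training loss is

$$
\mathcal L(w)=\sum_{i\in[n]}\omega_i\log\big(1+e^{\iota_i-\langle z_i,w\rangle}\big).
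$$

Let $w_R$ be any minimizer of $\mathcal L$ on the ball $\|w\|\le R$.

**CS-SVM.** For $\delta>0$, the classifier $\hat w_\delta$ minimizes $\|w\|$ subject to

$$
y_i\langle w,h(x_i)\rangle\ge\delta_{y_i}\quad(i\in[n]),\qquad\text{where }\delta_+=\delta,\ \ \delta_-=1. \tag{1}
$$

When $\delta=\Delta_-/\Delta_+$, these constraints read $\langle z_i,w\rangle\ge\Delta_-$. Thus $\hat w_\delta=\Delta_-\hat w$, where $\hat w$ is the point of least norm in

$$
K=\{v:\ \langle z_i,v\rangle\ge1\text{ for all }i\}.
$$

For separable data, $K$ is nonempty, closed and convex, and $0\notin K$. So $\hat w$ exists and is nonzero.

## 3 Insights on the VS-loss

### 3.1 Why do only the multiplicative factors survive?

The weights and offsets enter our analysis only through the constants

$$
B=\sum_{j\in[n]}\omega_je^{\iota_j},\qquad c=\max_{i\in[n]}\Big(\frac{B}{\omega_i}-\iota_i\Big).
$$

Note that $c\ge e^{\iota_1}-\iota_1>0$.

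**Theorem 1** (Theorem 1 of [KPOT21], with a rate). *Suppose the data are separable, and let $\delta=\Delta_-/\Delta_+$. For every $R>c\|\hat w\|$, we have $w_R\ne0$ and*

$$
\Big\langle\frac{w_R}{\|w_R\|},\frac{\hat w_\delta}{\|\hat w_\delta\|}\Big\rangle\ \ge\ 1-\frac{c\|\hat w\|}{R}. \tag{2}
$$

*In particular, $w_R/\|w_R\|\to\hat w_\delta/\|\hat w_\delta\|$ as $R\to\infty$.*

The multiplicative factors define $K$, and hence the limit. The weights and offsets can cost each example at most $c$ in margin, whereas the attainable margin grows linearly in $R$.

### 3.2 Proof of Theorem 1

For $x>0$ and real $N\ge1$ we have $x\le(1+x/N)^N\le e^x$, by Bernoulli's inequality and $1+u\le e^u$. Put $x=e^s$ and $N=e^t$, and take logarithms:

$$
s\ \le\ e^t\log(1+e^{s-t})\ \le\ e^s\qquad(s\in\mathbb R,\ t\ge0). \tag{3}
$$

Let $t=R/\|\hat w\|$. For every $i$,

$$
\omega_i\big(\iota_i+t-\langle z_i,w_R\rangle\big)\ \le\ e^t\mathcal L(w_R)\ \le\ e^t\mathcal L(t\hat w)\ \le\ B. \tag{4}
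$$

The first inequality is the left side of (3) for the $i$-th term, the other terms being positive. The second holds because $\|t\hat w\|=R$. The third is the right side of (3) for each term, together with $\langle z_j,\hat w\rangle\ge1$.

By (4), $\langle z_i,w_R\rangle\ge t-c$ for all $i$, so $v=(w_R+c\hat w)/t$ lies in $K$. On the segment from $\hat w$ to $v$, the squared norm is smallest at $\hat w$. Its derivative there is therefore nonnegative: $\langle v-\hat w,\hat w\rangle\ge0$. This says

$$
\langle w_R,\hat w\rangle\ \ge\ (t-c)\|\hat w\|^2 .
$$

For $t>c$ the right side is positive. Dividing by $\|w_R\|\|\hat w\|\le t\|\hat w\|^2$ gives (2). ∎

**Remark 1** (What has been removed). The arguments of [RZH03, KPOT21] show that a fixed deficit in normalized margin is too expensive once $R$ is large. They therefore need an asymptotic comparison of loss tails, followed by an indirect argument that a direction away from the optimum has such a deficit. Here (3) holds for every value of the margin, so we never have to show that $w_R$ has reached the tail of the loss, or even that it separates the data. The point $v$ is exactly feasible, so no stability argument for near-optimal margins is needed. We also do not use the boundary property $\|w_R\|=R$, the gradient or convexity of $\mathcal L$, or the max-min formulation of the SVM.

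**Remark 2** (Groups). The proof never uses that $\omega_i,\iota_i,\Delta_i$ are functions of the label. It therefore proves Theorem 3 of [KPOT21], in which each example has its own parameters. In particular, the group-sensitive VS-loss leads to the group-sensitive SVM. The multiclass case is in Section A of the Supplementary Material (SM).

## 4 Generalization analysis

**Data model.** The examples are now i.i.d., with $\mathbb P\{y=+1\}=\pi\in(0,1)$ and $x\mid y\sim\mathcal N(\mu_y,I_d)$. Write the compact singular value decomposition of the means as $[\mu_+\ \mu_-]=USV^T$. The rank $r\in\{1,2\}$ and the matrices $S,V$ are fixed. Set $m_y=yU^T\mu_y$, so that $m_+=SV^Te_1$ and $m_-=-SV^Te_2$.

Let $(\hat w_\delta,\hat b_\delta)$ solve the CS-SVM with intercept, whose constraints are $y_i(\langle w,x_i\rangle+b)\ge\delta_{y_i}$. Let $\mathcal R_\pm$ be its class-conditional test errors.

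**Learning regime.** Let $Y$ have the law of the label, and let $G\sim\mathcal N(0,1)$ be independent of $Y$. Write $Q$ for the Gaussian tail, $(x)_-=\min\{x,0\}$ and $(x)_+=\max\{x,0\}$. We let $n,d\to\infty$ with

$$
d/n\to\gamma>\gamma_\star:=\inf_{a\in\mathbb R^r,\,b\in\mathbb R}\mathbb E\Big(\sqrt{1+\|a\|^2}\,G+\langle m_Y,a\rangle+bY\Big)_-^2 .
$$

For $q>0$, $\|\rho\|\le1$ and $b\in\mathbb R$, define

$$
\eta_\delta(q,\rho,b)=\mathbb E\Big(G+\langle m_Y,\rho\rangle+\frac{bY-\delta_Y}{q}\Big)_-^2-(1-\|\rho\|^2)\gamma .
$$

**Theorem 2** (Theorem 2 of [KPOT21]). *Fix $\delta>0$. Exactly one triplet satisfies $\eta_\delta(q_\delta,\rho_\delta,b_\delta)=\min_{\rho,b}\eta_\delta(q_\delta,\rho,b)=0$. The CS-SVM is feasible with probability tending to one and, in probability,*

$$
\big(\|\hat w_\delta\|,\ U^T\hat w_\delta,\ \hat b_\delta\big)\to(q_\delta,\ q_\delta\rho_\delta,\ b_\delta),\qquad
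\mathcal R_\pm\to Q\big(\langle m_\pm,\rho_\delta\rangle\pm b_\delta/q_\delta\big).
$$

The balanced error converges to the average of the two limiting errors. The proof is in Section B of the SM. It fixes the $r+1$ signal and intercept coordinates before applying Gordon's inequality. This avoids the truncation of the saddle-point problem and the separate deviation argument in [KPOT21].

## 5 Concluding remarks

The link between the VS-loss and the CS-SVM follows from one scalar inequality and one use of the optimality of each classifier. We have not tried to optimize the constant $c$. Like the original, Theorem 1 concerns fixed features and norm-constrained minimizers. We do not revisit the supplementary results of [KPOT21] on gradient flow, tuning or group-conditional errors.

## Organization of the supplementary material

1. Section A extends Theorem 1 to several classes.
2. Section B states two standard tools and proves Theorem 2.

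## A Multiclass extension

Suppose there are $C\ge2$ classes, and give $W=[w_1,\dots,w_C]$ the Frobenius norm. For $k\ne y_i$, put $\iota_{ik}=\iota_k-\iota_{y_i}$ and define $z_{ik}$ by

$$
\langle z_{ik},W\rangle=\langle h(x_i),\Delta_{y_i}w_{y_i}-\Delta_kw_k\rangle .
$$

The multiclass VS-loss is

$$
\mathcal L(W)=\sum_i\omega_{y_i}\log\Big(1+\sum_{k\ne y_i}e^{\iota_{ik}-\langle z_{ik},W\rangle}\Big).
$$

The multiclass CS-SVM solution $\hat W$ is the least-norm point of $K=\{W:\langle z_{ik},W\rangle\ge1\text{ for all }i\text{ and }k\ne y_i\}$. If the data are separable, dividing the $k$-th column of a unit-margin separator by $\Delta_k$ shows that $K$ is nonempty.

**Theorem 3** (Theorem 4 of [KPOT21], with a rate). *For separable data, Theorem 1 holds for the norm-constrained minimizers $W_R$ and for $\hat W$, with*

$$
B=\sum_i\omega_{y_i}\sum_{k\ne y_i}e^{\iota_{ik}},\qquad c=\max_{i,\ k\ne y_i}\big(B/\omega_{y_i}-\iota_{ik}\big).
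$$

*Proof.* Let $t=R/\|\hat W\|$. Apply (3) to the $i$-th term of the loss with $s=\log\sum_{k\ne y_i}e^{\iota_{ik}+t-\langle z_{ik},W\rangle}$. Since $s$ is at least each of the exponents,

$$
\omega_{y_i}\big(\iota_{ik}+t-\langle z_{ik},W_R\rangle\big)\le e^t\mathcal L(W_R)\le e^t\mathcal L(t\hat W)\le B .
$$

Hence $(W_R+c\hat W)/t\in K$, and the last paragraph of the proof of Theorem 1 applies unchanged. ∎

## B Asymptotic analysis of CS-SVM

### B.1 Background

We write "whp" for "with probability tending to one".

**Gordon's inequality** ([Gor85], in the form of [TOH14, Theorem II.1(i)]; see also [TOH15]). Let a matrix $A$ and vectors $g,g'$ have independent standard normal entries. For compact sets $\mathcal V,\mathcal U$, a continuous function $\psi$ and $\tau\in\mathbb R$,

$$
\mathbb P\Big\{\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big[\langle u,Av\rangle+\psi(v,u)\big]<\tau\Big\}
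\le2\,\mathbb P\Big\{\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big[\|v\|\langle g,u\rangle+\|u\|\langle g',v\rangle+\psi(v,u)\big]\le\tau\Big\}.
$$

We call the min-max on the right the *auxiliary value*.

**Convexity lemma** [AG82, Theorem II.1]. If random real-valued convex functions on an open convex subset of $\mathbb R^k$ converge pointwise in probability to a real-valued function, then they converge uniformly in probability on compact subsets.

### B.2 Proof of Theorem 2

**Reduction.** Complete $U$ to an orthogonal matrix $[U\ U_\perp]$. Write $w=Ua+U_\perp v$ and $\theta=(a,b)$. Let $\xi_i=y_iU^Tx_i$, and let $A$ have rows $y_ix_i^TU_\perp$. Then $A$ has i.i.d. standard normal entries and is independent of the pairs $(y_i,\xi_i)$. The constraints become

$$
Av\ge\kappa(\theta),\qquad \kappa_i(\theta)=\delta_{y_i}-by_i-\langle\xi_i,a\rangle .
$$

The CS-SVM therefore minimizes

$$
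J_n(\theta)=\|a\|^2+\sigma_n(\theta)^2,\qquad\sigma_n(\theta)=\inf\{\|v\|:Av\ge\kappa(\theta)\}\in[0,\infty].
$$

Since $\kappa$ is affine, $\sigma_n$ and $J_n$ are convex. To describe their limits, let $(Y,\xi)$ be a copy of $(y_1,\xi_1)$ independent of $G$, and set

$$
F(\theta,s)=\big\|(\delta_Y-bY-\langle\xi,a\rangle-sG)_+\big\|_{L^2}-s\sqrt\gamma,\qquad\sigma(\theta)=\inf\{s:F(\theta,s)\le0\}.
$$

The $L^2$ term is always positive. If $(a,s)\ne0$, this is because Gaussians are unbounded. Otherwise it is because $\delta-b$ and $1+b$ cannot both be nonpositive. Hence the convex function $F$ is continuously differentiable, and $F\le0$ forces $s>0$.

**The limiting program.** Since $\gamma>\gamma_\star$, there is a $\theta$ for which $F(\lambda\theta,\lambda)/\lambda$ has a negative limit as $\lambda\to\infty$. So $F$ takes negative values. On $\{F\le0\}$, a bound on $(a,s)$ also bounds $b$, because both labels have positive probability. Thus $\|a\|^2+s^2$ attains its minimum $q^2$ on this set, with $q>0$, at some point $(\theta_*,s_*)$.

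At any minimizer $F=0$, since otherwise we could decrease $s$. The pair $(a_*,s_*)$ is unique by strict convexity of the objective. So is $b_*$: the squared $L^2$ term is strictly convex in $b$ when $s>0$, so the midpoint of two distinct minimizers would have $F<0$.

For $s\ge0$ and $q'=\sqrt{\|a\|^2+s^2}>0$, the numbers $F(\theta,s)$ and $\eta_\delta(q',a/q',b)$ have the same sign. Consequently:

- If $q'<q$, then $\eta_\delta(q',\cdot,\cdot)$ is positive everywhere.
- If $q'=q$, it is nonnegative and vanishes only at $(a_*/q,b_*)$.
- If $q'=\lambda q$ with $\lambda>1$, it takes a negative value, because $\delta_Y>0$ gives $F(\lambda\theta_*,\lambda s_*)<\lambda F(\theta_*,s_*)=0$.

The triplet in the theorem is therefore unique and equals $(q,a_*/q,b_*)$.

Since $F$ is convex and takes negative values, $\nabla F(\theta_*,s_*)\neq0$. The Lagrange condition in $s$ reads $2s_*+\nu\,\partial_sF=0$ for some multiplier $\nu$, so $\partial_sF(\theta_*,s_*)\ne0$. By continuity,

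$$
\inf_sF(\theta,s)<0\quad\text{for all }\theta\text{ near }\theta_*. \tag{5}
$$

**Pointwise convergence.** Fix $\theta$ as in (5). We claim that $\sigma_n(\theta)\to\sigma(\theta)$ in probability. Write $\kappa=\kappa(\theta)$, take independent standard Gaussians $g\in\mathbb R^n$ and $g'\in\mathbb R^{d-r}$, and set

$$
F_n(s)=\big(\|(\kappa-sg)_+\|-s\|g'\|\big)/\sqrt n .
$$

By the law of large numbers and the convexity lemma, $F_n\to F(\theta,\cdot)$ in probability, uniformly on bounded intervals. Let $\mathcal U=\{u\ge0:\|u\|=1\}$. We use Gordon's inequality twice, conditionally on $\kappa$ and with $\tau=1$. The signs of the Gaussian terms may be changed by symmetry.

*Lower bound.* Let $0<\alpha<\sigma(\theta)$, so that $F(\theta,\cdot)>0$ on $[0,\alpha]$. Consider

$$
\Phi=\min_{\|v\|\le\alpha}\max_{u\in\mathcal U}\langle u,\kappa-Av\rangle .
$$

We have $\max_{u\in\mathcal U}\langle u,x\rangle=\|x_+\|$ whenever $x_+\ne0$. So whp the auxiliary value is at least $\sqrt n\min_{[0,\alpha]}F_n>1$. Hence $\Phi\ge1$ whp, and then no $v$ with $\|v\|\le\alpha$ satisfies $Av\ge\kappa$.

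*Upper bound.* By convexity and (5), there are $\alpha>\sigma(\theta)$ arbitrarily close to $\sigma(\theta)$ with $F(\theta,\alpha)<0$. Apply the inequality, with $A^T$ in place of $A$, to

$$
\Phi'=\min_{u\in\mathcal U}\max_{\|v\|\le\alpha}\langle u,Av-\kappa\rangle .
$$

Choosing $v=\alpha g'/\|g'\|$ shows that the auxiliary value is at least $-\sqrt nF_n(\alpha)$, which exceeds $1$ whp. Hence $\Phi'\ge1$ whp. The compact convex set $\{Av-\kappa:\|v\|\le\alpha\}$ then meets the nonnegative orthant, since a separating hyperplane would give $\Phi'<0$. Thus $\sigma_n(\theta)\le\alpha$ whp, which proves the claim.

**Convergence of minimizers.** Choose a closed simplex $T$ on which (5) holds, with $\theta_*$ in its interior. Whp $J_n$ is finite at the vertices of $T$, and hence on all of $T$. We discard the complementary event. By the convexity lemma, $J_n\to J:=\|a\|^2+\sigma^2$ uniformly in probability on any closed ball $D\subset\operatorname{int}T$ centered at $\theta_*$.

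The convex function $J$ is continuous on $D$, and its unique minimizer is $\theta_*$, with $J(\theta_*)=q^2$. So whp $J_n>J_n(\theta_*)$ on the boundary of $D$. By convexity, every global minimizer $\hat\theta=(\hat a,\hat b_\delta)$ of $J_n$ then lies in $D$. As $D$ can be arbitrarily small, $\hat\theta\to\theta_*$ and $\|\hat w_\delta\|^2=J_n(\hat\theta)\to q^2$ in probability. Finally, a test point is Gaussian given its label, so

$$
\mathcal R_\pm=Q\Big(\frac{\langle m_\pm,\hat a\rangle\pm\hat b_\delta}{\|\hat w_\delta\|}\Big),
$$

and the stated limits follow. ∎
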